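# On the Optimal Rate of Sparse Regression with Unknown Noise Levels: One Pathwise Algorithm for Every Variance Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data are often pooled from sources of unequal and unknown quality. We study $s$-sparse linear regression in $d$ dimensions when each of $n$ sources supplies a fixed number of labels, possibly one, with its own unknown noise level. We identify the attainable error for every variance profile. Let $I(\delta)$ be the Fisher information of the pooled noise after Gaussian smoothing at scale $\delta$, and let $\delta^*$ be the largest $\delta$ with $n\delta^2I(\delta)\lesssim s\log(ed/s)+\log n$. A pathwise reweighted hard thresholding algorithm attains error $\delta^*$ in nearly linear time, with no information about the variances. When the first term dominates $\log n$, we prove a matching statistical query lower bound for every profile. We also prove a matching lower bound for all estimators, provided that the noise levels below $\delta^*$ carry little information. Both bounds hold even if the distribution of the variances is known. As a special case, we obtain the minimax rate of sparse regression in the subset-of-signals model, up to constants, down to the computational threshold.

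## 1 Introduction

Many pooled regression data sets can be described by the model
$$y_i=X_i\theta^*+\sigma_i\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Source $i$ supplies $b$ labels $y_i\in\mathbb R^b$ with design $X_i\in\mathbb R^{b\times d}$, the noise is $\epsilon_i\sim N(0,I_b)$, and $\theta^*$ has at most $s$ nonzero entries. The noise levels $\sigma_i\in[0,\infty)$ are arbitrary and unknown. We treat $b$ as a constant. The main case is $b=1$, where every sample has its own variance. Dense regression is the case $s=d$. Throughout,
$$k_0=s\log(ed/s).$$

**Difficulty of Unknown Noise Levels.** If the $\sigma_i$ were known, we would weight source $i$ by $\sigma_i^{-2}$ and aim for squared error $k_0/\sum_i\sigma_i^{-2}$. However, $\sigma_i$ cannot be estimated consistently from $b$ labels (Neyman and Scott, 1948). Substituting residuals for noise levels is also unsafe, because a sparse vector can interpolate several sources and give them infinite weight.

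**Existing Results for Heteroskedastic Estimation.** Most work concerns a common mean. Chierichetti et al. (2014) and Pensia et al. (2022) gave estimators for general variances. Liang and Yuan (2020) introduced the *subset-of-signals* model, in which an unknown set of $m$ samples has $\sigma_i\le1$. Its rate is known up to logarithms in one dimension (Compton and Valiant, 2024) and in high dimensions (Diakonikolas et al., 2025b). Han et al. (2026) proposed an empirical Bayes estimator, which pools the variances into one mixing distribution.

For dense regression with $b=1$, Compton and Schramm (2026) obtain error $\tilde O((nd^3/m^4)^{1/6})$ in polynomial time when $m\gg d^{3/4}n^{1/4}$. They give nearly matching lower bounds, and statistical query (SQ) evidence that this threshold is a computational barrier. This is the closest work to ours. Diakonikolas et al. (2025a) prove SQ bounds for the related problem of oblivious contamination. For sparse regression, the best guarantee we know comes from the penalized Huber loss (d'Orsi et al., 2021). Table 1 compares these results.

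| | Sparse | Error | Required $m$ |
|---|---|---|---|
| d'Orsi et al. (2021) | Yes | $O(\sqrt{ns\log d}/m)$ | $\sqrt{ns\log d}$ |
| Compton and Schramm (2026) | No | $\tilde O((nd^3/m^4)^{1/6})$ | $d^{3/4}n^{1/4}$, up to logarithms |
| This paper (Corollary 8) | Yes | $O((nk^3/m^4)^{1/6})$ | $k^{3/4}n^{1/4}$ |

*Table 1: Polynomial-time guarantees in the subset-of-signals model. Here $k=k_0+\log n$.*

The survey of Maleki et al. (2026, Section 3.4.3) asks whether polynomial-time algorithms can reach optimal rates in high-dimensional models with heterogeneous noise. It also asks for error criteria suited to heterogeneous data. The subset-of-signals rate is a worst case over many profiles, and can be polynomially pessimistic for a given one. To our knowledge, no efficient regression algorithm was known to be optimal profile by profile, even for $s=d$.

**Our Motivations.** The pooled noise is a Gaussian scale mixture. A statistician who knew the mixture would follow the gradient of its log-likelihood, which is nearly singular at zero residuals when some $\sigma_i$ are tiny. But an iterate at distance $\delta$ from $\theta^*$ sees the noise blurred at scale $\delta$, so it only needs the score at scales above $\delta$. At those scales the score is smooth and can be learned from the residuals. Moreover, overfitting by a sparse vector can create only $O(k)$ spurious information. We can therefore keep decreasing $\delta$ as long as the measured information exceeds a multiple of $k$.

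**Our Contributions.** We answer both questions of the survey for sparse linear regression. The rate is the largest solution $\delta^*$ of
$$n\,\delta^2I(\delta)\asymp k,\tag{2}$$
where $I(\delta)$ is the smoothed Fisher information of the pooled noise.

1. One algorithm attains error $\delta^*$ for every variance profile in nearly linear time (Theorem 5).
2. No estimator improves on $\delta^*$ by more than a constant, provided that the noise levels below $\delta^*$ carry little information (Theorem 6).
3. For every profile, without that proviso, no efficient SQ algorithm improves on $\delta^*$, up to constants in the error and the effective sample size (Theorem 7).

The bounds match when $\log n\lesssim k_0$. Evaluating (2) gives the last row of Table 1 for $b=1$, and a trimmed known-variance rate for $b\ge3$ (Section 6).

**Hardness of Analysis.** The information can be spread over many scales, so the scales must be combined with the right weights. These weights and all iterates depend on the same data, since fresh samples at each stage would cost a factor depending on the dynamic range. The left side of (2) is also not monotone in $\delta$. The SQ bound has to show that its *largest* crossing is the barrier, with the right dependence on sparsity.

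Several ingredients have precedents.

- Adapting to an unknown score is classical (Bickel, 1982). We fit the score by a diagonal form of score matching (Hyvärinen, 2005; Feng et al., 2024).
- Compton and Valiant (2024) use windows of many widths. Diakonikolas et al. (2025b) use Gaussian weights centered at a current estimate.
- Smoothed Fisher information appears in location estimation (Gupta et al., 2022). Equations like (2) appear in proportional asymptotics with a known noise law (Bean et al., 2013; Celentano et al., 2020).
- Our induction over stages follows the pathwise analyses of Xiao and Zhang (2013) and Li et al. (2016), where each warm start is sparse and lies in the next region of fast convergence.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_0$ for the number of nonzero entries. The vector $v_{\mathcal I}$ equals $v$ on $\mathcal I$ and zero elsewhere. The operator $\mathcal T_r$ keeps the $r$ entries of largest magnitude. The density of $N(0,\sigma^2I_b)$ is $\phi_\sigma$. The constants $c,C>0$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend only on $b$ and on the design constant $K$ of Assumption 1.

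## 2 Algorithm

Fix a number $k\ge k_0+\log n$, and set
$$\gamma=\frac1{4K^2},\quad \eta=\frac1{8K^2},\quad \alpha=\frac\eta8,\quad \tilde s=\min\{d,\lceil s/\alpha^2\rceil\},\quad M=\lceil\log_4n\rceil .$$
Let $C_1$ be a sufficiently large constant. Algorithm 1 describes one iteration at smoothing level $\delta$.

> **Algorithm 1** (one reweighted step). **Input:** $\theta$, $\delta$.
>
> 1. Set $r_i=y_i-X_i\theta$. For $j=0,\dots,M$, set $z_{ij}=r_i/(2^j\delta)$ and
> $$\hat F_j=\sum_ie^{-\|z_{ij}\|^2/2},\qquad \hat A_j=\sum_i\Big(1-\frac{\|z_{ij}\|^2}b\Big)e^{-\|z_{ij}\|^2/2},\qquad a_j=\frac{\max\{\hat A_j,0\}}{\hat F_j+k}.$$
> 2. Set $\hat J=\sum_j4^{-j}a_j\hat A_j$. If $\hat J<C_1k$, report **stop**.
> 3. Otherwise set $w_i=\sum_j4^{-j}a_je^{-\|z_{ij}\|^2/2}$, and return
> $$\theta^+=\mathcal T_{\tilde s}\Big(\theta+\frac\eta{\hat J}\sum_iw_iX_i^\top r_i\Big).$$

At scale $2^j\delta$, the statistic $\hat A_j$ measures the curvature of a Gaussian-kernel loss, and $\hat F_j$ controls the variance of its gradient. The statistic $\hat J$ estimates the total information. It sets both the step size and the stopping rule. One iteration costs $O(nd+n\log n)$ operations.

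## 3 Theoretical Analysis

We begin with the design condition and the quantity that governs the rate.

**Assumption 1.** All the $X_i$, $\sigma_i$ and $\epsilon_i$ are independent. The $\sigma_i$ may be deterministic or random. For some $K\ge1$, every $i$, every unit vector $v$ and every $l\ge2$,
$$\mathbb E\|X_iv\|^2\ge1,\qquad(\mathbb E\|X_iv\|^l)^{1/l}\le K\sqrt l .$$

This covers sub-Gaussian designs with bounded condition number. The designs need not be centered or identically distributed.

**Definition 2.** The *variance profile* $G$ is the average of the laws of $\sigma_1,\dots,\sigma_n$. With $q_h(\sigma)=h^2/(h^2+\sigma^2)$, let
$$F(h)=n\int q_h^{b/2}\,dG,\qquad A(h)=n\int q_h^{b/2+1}\,dG,\qquad W(h)=\frac{A(h)^2}{F(h)}.$$
The *information at scale $\delta$* and the *critical scale* are
$$J(\delta)=\sum_{j\ge0}4^{-j}W(2^j\delta),\qquad \delta^*(t)=\sup\{\delta>0:J(\delta)\le t\},$$
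with $\sup\emptyset=0$.

The function $J$ is continuous and tends to $4n/3$ as $\delta\to\infty$. Hence $\delta^*(t)$ is finite when $t\le n$. The next lemma identifies $J$ with the left side of (2).

**Lemma 3.** Let $p_\delta=\int\phi_{\sqrt{\sigma^2+\delta^2}}\,dG(\sigma)$ and $I(\delta)=\int\|\nabla p_\delta\|^2/p_\delta$. Then $J(\delta)\asymp n\delta^2I(\delta)$ for all $G$ and all $\delta>0$.

Appendix B contains the proof.

### 3.1 Local Linear Convergence

**Theorem 4.** Under Assumption 1, there is a constant $C_0\ge1$ with the following property. Fix $\delta>0$. With probability at least $1-e^{-k}$, simultaneously for all $\theta$ with $\|\theta\|_0\le\tilde s$ and $\|\theta-\theta^*\|\le\gamma\delta$:

**(i)** if Algorithm 1 stops, then $J(\delta)\le C_0k$;

**(ii)** otherwise, $\|\theta^+-\theta^*\|\le(1-\alpha)\|\theta-\theta^*\|+\alpha\gamma\delta/4$.

Appendix C contains the proof. Each iteration either contracts or certifies that $\delta$ is at most the critical scale. The statement is uniform in $\theta$, so all iterations can use the same data.

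## 4 Global Convergence via a Pathwise Scheme

We run Algorithm 1 along a geometric sequence of smoothing levels, with warm starts.

> **Algorithm 2** (pathwise scheme). **Input:** a bound $R\ge\|\theta^*\|$ and a number of stages $N$.
>
> Start from $\theta=0$. For $l=0,\dots,N-1$, set $\delta=2^{-l}R/\gamma$ and update $\theta$ by Algorithm 1 a total of $T=\lceil\alpha^{-1}\log4\rceil$ times. Output the current $\theta$ at the first **stop**, or after the last stage.

**Theorem 5.** Under Assumption 1, for every variance profile, Algorithm 2 uses $O(Nn(d+\log n))$ operations. With probability at least $1-Ne^{-k}$, its output satisfies
$$\|\hat\theta-\theta^*\|\le\max\{\delta^*(C_0k),\ 2^{-N}R\}.$$

Appendix D contains the proof. The algorithm uses no information about $G$. A crude bound $R$ suffices, since it affects the number of stages only logarithmically.

## 5 Lower Bounds for Every Variance Profile

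In this section the $X_i$ have independent standard Gaussian entries and the $\sigma_i$ are drawn independently from $G$. We assume $s\ge s_0$, for a constant $s_0$ depending only on $b$. The estimator may know $G$. This is a special case of Assumption 1, with $K=\sqrt b$.

### 5.1 Statistical Lower Bound

**Theorem 6.** Let $t\ge k_0$ and $\delta>0$ satisfy $J(\delta)\le t$ and
$$n\int_{[0,\delta)}\log(1+\delta^2/\sigma^2)\,dG(\sigma)\le ck_0.\tag{3}$$
Then for every estimator there is an $s$-sparse $\theta^*$ with $\|\theta^*\|\le\delta$ such that $\|\hat\theta-\theta^*\|\ge c\delta\sqrt{k_0/t}$ with probability at least $3/4$.

Appendix E contains the proof. Suppose that $k\asymp k_0$ and that $\delta=\delta^*(C_0k)$ is positive and finite. By continuity, $J(\delta)\le C_0k$. Theorem 6 then shows that Theorem 5 is optimal up to a constant for every $G$ satisfying (3). This includes every $G$ whose noise levels are all at least $\delta$.

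### 5.2 Computational Lower Bound

Some condition like (3) is needed, because exhaustive search recovers $\theta^*$ exactly once $s+1$ labels are noiseless. We show that SQ algorithms cannot exploit this.

An SQ algorithm sees the data only through the oracle $\mathrm{VSTAT}(n')$ of Feldman et al. (2017). Given a function $f(X,y)\in[0,1]$ of one source, with mean $\mu$, the oracle returns any value within $\max\{1/n',\sqrt{\mu(1-\mu)/n'}\}$ of $\mu$. For $Q$ fixed queries, $n$ sources provide this accuracy with $n'\asymp n/\log Q$. We therefore regard $n'\log Q$ as the effective sample size.

**Theorem 7.** Let $G$ be arbitrary. Suppose that $t\ge k_0$, $J(\delta)\le t$, and
$$n'\log(16Q)\le c\,nk_0/t,\qquad k_0\ge C\log(2nQ).$$
Consider any algorithm making at most $Q$ adaptive queries to $\mathrm{VSTAT}(n')$. There are an $s$-sparse $\theta^*$ with $\|\theta^*\|\le2\delta$ and a valid oracle such that $\|\hat\theta-\theta^*\|\ge\delta/2$ with probability at least $3/4$.

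Appendix F contains the proof. Take $t=C_0k\asymp k_0$. Then, for every profile, an SQ algorithm with effective sample size $cn$ cannot improve on the error bound of Theorem 5 by more than a factor of two.

## 6 Applications to One or Several Labels per Source

The lower bounds in this section are for Gaussian designs with $s\ge s_0$. Appendix G contains all the proofs.

**One Label per Source.** We first evaluate the critical scale in the subset-of-signals model.

**Corollary 8.** Let $b=1$, and suppose that at least $m\ge Ck^{3/4}n^{1/4}$ of the $\sigma_i$ are at most $1$. Then
$$\delta^*(C_0k)\le C\,(nk^3/m^4)^{1/6}.$$
Conversely, every estimator has error at least $c(nk_0^3/m^4)^{1/6}$, with probability at least $1/2$, for some such noise levels and some $s$-sparse $\theta^*$.

The profile-wise bound can be much smaller. If the other $n-m$ noise levels exceed $n$, then $\delta^*(C_0k)\le C\sqrt{k/m}$. This gains a factor $(n/m)^{1/6}$.

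The threshold on $m$ is sharp for SQ algorithms. Let $G$ put mass $m/n$ at $0$ and the rest at $1$, where $n\ge k_0$ and $m\le\min\{n/2,k_0^{3/4}n^{1/4}\}$. Then $J(\sqrt{k_0/n})\le Ck_0$. By Theorem 7, the noiseless samples do not improve the ordinary rate $\sqrt{k_0/n}$. This extends the barrier of Compton and Schramm (2026) to sparse regression.

**Several Labels per Source.** For $b\ge2$, we can compare with the known-variance benchmark. Compton and Valiant (2024) proved a comparison of this kind for means, up to polylogarithmic factors.

**Corollary 9.** Let $\sigma_1\le\dots\le\sigma_n$ be deterministic and $n\ge k$. Set $k_b=Ck$ for $b\ge3$, and $k_2=Ck\log(en/k)$. Then for $b\ge2$,
$$\delta^*(C_0k)^2\le\frac{k_b}{\sum_{i>k_b}\sigma_i^{-2}}.$$
For $b=2$ and $n\ge Ck_0$, there is a profile $G$ for which every estimator has squared error at least $ck_0\log(n/k_0)/(n\int\sigma^{-2}dG)$, with probability at least $3/4$, for some $s$-sparse $\theta^*$.

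## 7 Discussion and Conclusions

Equation (2) gives the rate of efficient sparse regression under unknown noise levels. A first-order method reaches its largest solution for every variance profile, and SQ algorithms cannot go further even when they know the profile. Under (3), no estimator can.

The results have three limits. First, when (3) fails, our optimality statement concerns the SQ model, and we do not determine the rate of unrestricted estimators. Second, the lower bounds use Gaussian designs, and they match the upper bound only when $\log n\lesssim k_0$. Third, the algorithm needs upper bounds on $s$ and $K$, and the noise levels must be independent of the designs. Removing this independence is a natural next question.

## A Intermediate Results

Three facts follow directly from Definition 2.

- **(P1)** $W(h)\le A(h)\le F(h)\le n$.
- **(P2)** If $h\le h'\le2h$, then $q_h\le q_{h'}\le4q_h$. Hence $W(h')\asymp W(h)$.
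- **(P3)** Replace each $\sigma$ by some $\sigma'\in[\sigma,\sqrt{\sigma^2+\delta^2}]$. For $h\ge\delta$, this changes $q_h$ by a factor of at most $2$. Hence it changes $J(\delta)$ by at most a constant factor.

Let $\psi(z)=ze^{-\|z\|^2/2}$. For a finite sequence $\lambda=(\lambda_j)_{j\ge0}$, define
$$\Psi_\lambda(z)=\sum_j\lambda_j\psi(2^{-j}z),\qquad\Omega_\lambda(z)=\sum_j\lambda_j^2e^{-\|2^{-j}z\|^2/2}.$$

**Lemma A.1.** Let $z=x+\sigma\epsilon/h$, where $x\in\mathbb R^b$ and $\sigma$ are fixed and $\epsilon\sim N(0,I_b)$. With $q=q_h(\sigma)$ and $\tau=q\|x\|^2$,
$$\mathbb Ee^{-\|z\|^2/2}=q^{b/2}e^{-\tau/2},\qquad\mathbb E\psi(z)=q^{b/2+1}e^{-\tau/2}x,$$
$$\mathbb E\big[(1-\|z\|^2/b)e^{-\|z\|^2/2}\big]=q^{b/2+1}(1-\tau/b)e^{-\tau/2}.$$
Moreover, $\|\Psi_\lambda\|^2+\|D\Psi_\lambda\|^2\le C\Omega_\lambda$ pointwise.

*Proof.* The first identity is a Gaussian convolution. Its gradient in $x$ gives the second, and the divergence of the second gives the third.

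By Cauchy–Schwarz,
$$\|\Psi_\lambda(z)\|^2\le\Omega_\lambda(z)\sum_j\|2^{-j}z\|^2e^{-\|2^{-j}z\|^2/2}\le C\Omega_\lambda(z).$$
Since $\|D\psi(z)\|\le Ce^{-\|z\|^2/4}$, Cauchy–Schwarz also gives $\|D\Psi_\lambda(z)\|^2\le C\Omega_\lambda(z)\sum_j4^{-j}$. ∎

The next lemma underlies both lower bounds.

**Lemma A.2.** Let $p=\int_{[\delta,\infty)}\phi_\sigma\,dG(\sigma)$. For every $x\in\mathbb R^b$, with the convention $0/0=0$,
$$n\int\frac{(p(z-x)-p(z))^2}{p(z)}\,dz\le C\,\frac{\|x\|^2}{\delta^2}\,e^{6\|x\|^2/\delta^2}J(\delta).$$

*Proof.* For $j\ge0$, set
$$t_j=2^{j/4}\delta,\qquad g_j=G([t_j,t_{j+1})),\qquad f_j=\int_{[t_j,\infty)}(t_j/\sigma)^b\,dG.$$
We omit the indices with $g_j=0$.

**Step 1.** For $\sigma\ge t_j$ we have $\phi_\sigma\ge(t_j/\sigma)^b\phi_{t_j}$. Thus $p\ge f_j\phi_{t_j}$.

For $\sigma\in[t_j,t_{j+1})$ we have $2\sigma^2\le2\sqrt2\,t_j^2$, and $2\sqrt2<3$. Hence $\|\nabla\phi_\sigma(z)\|\le Ct_j^{-b-1}e^{-\|z\|^2/(3t_j^2)}$. Also, $\|z-ax\|^2\ge0.9\|z\|^2-9\|x\|^2$ for $a\in[0,1]$.

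Let $D_j(z)$ be the contribution of $\sigma\in[t_j,t_{j+1})$ to $p(z-x)-p(z)$. Integrating the gradient along the segment gives
$$|D_j(z)|\le C\|x\|e^{3\|x\|^2/\delta^2}\,g_jt_j^{-b-1}e^{-0.3\|z\|^2/t_j^2}.$$

**Step 2.** Let $\omega_j(z)=\min\{\|z\|/t_j,\ t_j/\|z\|\}^{1/2}$. Then $\sum_j\omega_j\le C$, so $(\sum_jD_j)^2\le C\sum_jD_j^2/\omega_j$. In every dimension $b\ge1$,
$$\int e^{-0.1\|z\|^2/t_j^2}\,\omega_j(z)^{-1}dz\le Ct_j^b.$$
Using $p\ge f_j\phi_{t_j}$ in the $j$-th term, we obtain
$$\int\frac{(p(z-x)-p(z))^2}{p(z)}\,dz\le C\|x\|^2e^{6\|x\|^2/\delta^2}\sum_j\frac{g_j^2}{f_jt_j^2}.$$

**Step 3.** Split $A(t_j)=A^-+A^+$ and $F(t_j)=F^-+F^+$ according to whether $\sigma<t_j$ or $\sigma\ge t_j$. We have $A^-\ge F^-/2$ and $A^+\le F^+$. Therefore $A(t_j)/F(t_j)\ge A^+/(2F^+)$.

Since $A^+\ge cng_j$ and $F^+\le nf_j$,
$$W(t_j)\ge\frac{(A^+)^2}{2F^+}\ge\frac{cng_j^2}{f_j}.$$
Finally, (P2) gives $\sum_j(\delta/t_j)^2W(t_j)\le CJ(\delta)$. ∎

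## B Proof of Lemma 3

Let $\tilde A,\tilde F,\tilde J$ correspond to the law of $\sqrt{\sigma^2+\delta^2}$. By (P3), $\tilde J(\delta)\asymp J(\delta)$.

Apply Lemma A.2 to this law, and let $x\to0$ along each coordinate axis. Fatou's lemma gives $n\delta^2I(\delta)\le CJ(\delta)$.

For the converse, fix $L$ and put $\lambda_j=2^{-j}\tilde A(2^j\delta)/\tilde F(2^j\delta)$ for $j\le L$. Let $\tilde J_L$ be the corresponding partial sum of $\tilde J(\delta)$, and let $\Phi(z)=\Psi_\lambda(z/\delta)$. Lemma A.1 gives
$$n\int(\operatorname{div}\Phi)\,p_\delta=b\tilde J_L/\delta,\qquad n\int\|\Phi\|^2p_\delta\le C\tilde J_L.$$
Integration by parts and Cauchy–Schwarz give $(\int(\operatorname{div}\Phi)p_\delta)^2\le I(\delta)\int\|\Phi\|^2p_\delta$. Hence $\tilde J_L\le Cn\delta^2I(\delta)$. Let $L\to\infty$. ∎

## C Proof of Theorem 4

Write $F_j=F(2^j\delta)$, $A_j=A(2^j\delta)$ and $e_i=\sigma_i\epsilon_i/\delta$. In terms of $u=(\theta^*-\theta)/\delta$, the scaled residuals are $z_{ij}(u)=2^{-j}(X_iu+e_i)$. Define
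$$\mathcal U=\{u:\|u\|\le1,\ \|u\|_0\le s+\tilde s\},\qquad|\lambda|^2=\sum_{j=0}^M\lambda_j^2(F_j+k),$$
$$g(u,\lambda)=\sum_iX_i^\top\Psi_\lambda(X_iu+e_i).$$
Let $\bar F_j(u)$, $\bar A_j(u)$ and $\bar g(u,\lambda)$ be the expectations of $\hat F_j$, $\hat A_j$ and $g$ at *fixed* $u$ and $\lambda$.

### C.1 Uniform Concentration

**Lemma C.1.** With probability at least $1-e^{-k}$, for all $u,v\in\mathcal U$, $j\le M$ and $\lambda\in\mathbb R^{M+1}$,
$$|\hat F_j(u)-\bar F_j(u)|+|\hat A_j(u)-\bar A_j(u)|\le C\sqrt{k(F_j+k)},\tag{4}$$
$$|v^\top(g(u,\lambda)-\bar g(u,\lambda))|\le C\sqrt k\,|\lambda|.\tag{5}$$

*Proof.* **Step 1: one process.** Fix $\lambda$ with $|\lambda|\le1$, and a smooth map $\Phi$ with $\|\Phi\|^2+\|D\Phi\|^2\le C\Omega_\lambda$. Let $\xi_i$ be a function of $X_i$ with $(\mathbb E\|\xi_i\|^l)^{1/l}\le K\sqrt l$ for $l\ge2$. Let $Z(u)$ be the centered version of $\sum_i\langle\xi_i,\Phi(X_iu+e_i)\rangle$. We claim that for every constant $D$ there is a constant $C_D$ such that
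$$\mathbb P\Big(\sup_{u\in\mathcal U}|Z(u)|>C_D\sqrt k\Big)\le e^{-Dk}.\tag{6}$$

Since $|\lambda|\le1$, we have $\Omega_\lambda\le1/k$. By Lemma A.1, the numbers $\mu_i=\sup_x\mathbb E\Omega_\lambda(x+e_i)$ satisfy $\sum_i\mu_i\le\sum_j\lambda_j^2F_j\le1$.

Let $Y_i=\langle\xi_i,\Phi(X_iu+e_i)-\Phi(X_iu'+e_i)\rangle$. Integrate $D\Phi$ along the segment and apply Jensen's inequality. For integers $l\ge2$, this gives
$$\mathbb E[|Y_i|^l\mid X_i]\le C^l\,\|\xi_i\|^l\,\|X_i(u-u')\|^l\,k^{-(l-2)/2}\mu_i .$$
By Cauchy–Schwarz and $l^l\le e^ll!$,
$$\sum_i\mathbb E|Y_i|^l\le l!\,(C\|u-u'\|)^l\,k^{-(l-2)/2}.$$

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If independent variables satisfy $\sum_i\mathbb E|Y_i|^l\le l!\,Va^{l-2}/2$ for all integers $l\ge2$, then their centered sum exceeds $\sqrt{2Vt}+at$ in absolute value with probability at most $2e^{-t}$. Thus
$$\mathbb P\Big(|Z(u)-Z(u')|>C\|u-u'\|\big(\sqrt t+t/\sqrt k\big)\Big)\le2e^{-t}.$$
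The same argument bounds $Z(0)$, with $1$ in place of $\|u-u'\|$.

The set $\mathcal U$ has $2^{-\ell}$-nets $\mathcal N_\ell$ with $\mathcal N_0=\{0\}$ and $\log|\mathcal N_\ell|\le Ck(\ell+1)$. Apply the increment bound with $t=D'k(\ell+1)$ to all pairs in $\mathcal N_\ell\times\mathcal N_{\ell-1}$ at distance at most $3\cdot2^{-\ell}$. For large $D'$, the total failure probability, including that for $Z(0)$, is at most $e^{-Dk}$. On the complementary event, continuity of $Z$ gives
$$\sup_{\mathcal U}|Z|\le CD'\sqrt k\sum_{\ell\ge0}2^{-\ell}(\ell+1).$$
This proves (6).

**Step 2: proof of (4).** Let $\lambda$ have the single nonzero entry $\lambda_j=(F_j+k)^{-1/2}$. Take $\xi_i=1$ and $\Phi(z)=\lambda_jf(2^{-j}z)$, where $f(z)$ is $e^{-\|z\|^2/2}$ or $(1-\|z\|^2/b)e^{-\|z\|^2/2}$. Both choices satisfy $f^2+\|\nabla f\|^2\le Ce^{-\|z\|^2/2}$, so (6) applies. There are $2(M+1)\le Ck$ such processes.

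**Step 3: proof of (5).** Take $\Phi=\Psi_\lambda$ and $\xi_i=X_iv$, which Lemma A.1 permits. The process is bilinear in $(v,\lambda)$. For each support of $v$, it therefore suffices to consider $1/4$-nets of the two unit balls, at the cost of a factor $2$. This leaves at most $e^{Ck}$ pairs.

A union bound with $D$ large completes the proof. ∎

### C.2 Analysis of One Step

We work on the event of Lemma C.1, with $u\in\mathcal U$ and $\|u\|\le\gamma$. Until $C_0$ is chosen, no constant depends on $C_1$.

**Step 1: the estimated information.** Let $q_{ij}=q_{2^j\delta}(\sigma_i)$ and $\tau_{ij}=q_{ij}4^{-j}\|X_iu\|^2\le\|X_iu\|^2$. For $\tau\ge0$, both $e^{-\tau/2}$ and $(1-\tau/b)e^{-\tau/2}$ lie in $[1-3\tau/2,1]$. Also, $\mathbb E\|X_iu\|^2\le2K^2\gamma^2\le1/8$. Lemma A.1 and the independence of $X_i$ and $\sigma_i$ give
$$F_j/2\le\bar F_j\le F_j,\qquad A_j/2\le\bar A_j\le A_j.\tag{7}$$

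By (4) and (7), $\hat F_j\le C(F_j+k)$ and $\hat F_j\ge F_j/2-(F_j+k)/4-Ck$. Since $\hat F_j\ge0$, it follows that
$$\hat F_j+k\asymp F_j+k.\tag{8}$$

Define $\langle x,x'\rangle_*=\sum_{j\le M}4^{-j}x_jx_j'/(\hat F_j+k)$, and let $\hat A^+$ be the entrywise positive part of $\hat A$. Then $\hat J=\|\hat A^+\|_*^2$. Since $\bar A\ge0$, (4) and (8) give
$$\|\hat A^+-\bar A\|_*\le C\sqrt k.\tag{9}$$

**Step 2: the stopping rule.** By (P1), $A_j^2/F_j\le2A_j^2/(F_j+k)+k$, as one sees by treating $F_j\ge k$ and $F_j<k$ separately. The terms with $j>M$ contribute at most $1$ to $J(\delta)$. Hence (7)–(9) give
$$J(\delta)\le C(\|\bar A\|_*^2+k)\le C(\hat J+k).$$
This proves (i), with $C_0=C(C_1+1)$.

**Step 3: curvature.** Suppose that $\hat J\ge C_1k$. For large $C_1$, (9) gives $\langle\hat A^+,\bar A\rangle_*\in[\hat J/2,2\hat J]$. By (7),
$$\hat J/2\le\sum_j4^{-j}a_jA_j\le4\hat J.$$

Put $\lambda_j=2^{-j}a_j$. Then $\sum_iw_iX_i^\top r_i=\delta\,g(u,\lambda)$, and (8) gives $|\lambda|^2\le C\hat J$. By Lemma A.1, $\bar g(u,\lambda)=Bu$, where
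$$B=\sum_j4^{-j}a_j\sum_i\mathbb E\big[q_{ij}^{b/2+1}e^{-\tau_{ij}/2}X_i^\top X_i\big]$$
and the expectations are taken at fixed $u$.

For a unit vector $v$, we have $\mathbb E\|X_iv\|^2\le2K^2$ and
$$\mathbb E\big[e^{-\|X_iu\|^2/2}\|X_iv\|^2\big]\ge1-\tfrac12\mathbb E\big[\|X_iu\|^2\|X_iv\|^2\big]\ge1-8K^4\gamma^2=\tfrac12.$$
The eigenvalues of $B$ therefore lie in $[\hat J/4,\,8K^2\hat J]$. This gives $\|I_d-\eta B/\hat J\|\le1-2\alpha$.

Let $x=\theta+\eta\delta g(u,\lambda)/\hat J$ be the point before thresholding. By (5), every index set $\mathcal I$ of size at most $s+\tilde s$ satisfies
$$\|(x-\theta^*)_{\mathcal I}\|/\delta\le(1-2\alpha)\|u\|+C\sqrt{k/\hat J}.\tag{10}$$

**Step 4: thresholding.** We use the standard argument for relaxed sparsity (Jain et al., 2014; Shen and Li, 2018). Let $\mathcal S$ be the set of retained coordinates, $\mathcal S^*$ the support of $\theta^*$, and $\mathcal I=\mathcal S\cup\mathcal S^*$. Then
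$$\theta^+-\theta^*=(x-\theta^*)_{\mathcal I}-x_{\mathcal S^*\setminus\mathcal S}.$$
The last term vanishes if $\tilde s=d$. Otherwise let $l=|\mathcal S^*\setminus\mathcal S|\le s$, so that $|\mathcal S\setminus\mathcal S^*|\ge\tilde s-s+l$. Retained entries are at least as large in magnitude as discarded ones. Hence
$$\|x_{\mathcal S^*\setminus\mathcal S}\|^2\le\frac l{\tilde s-s+l}\|x_{\mathcal S\setminus\mathcal S^*}\|^2\le\frac s{\tilde s}\|(x-\theta^*)_{\mathcal I}\|^2.$$
In both cases, $\|\theta^+-\theta^*\|\le(1+\alpha)\|(x-\theta^*)_{\mathcal I}\|$. With (10), this gives
$$\|\theta^+-\theta^*\|/\delta\le(1-\alpha)\|u\|+C/\sqrt{C_1}.$$
Choosing $C_1$ so large that the last term is at most $\alpha\gamma/4$ proves (ii). ∎

## D Proof of Theorem 5

Intersect the events of Theorem 4 for the $N$ deterministic values of $\delta$. The first stage starts with error at most $R=\gamma\delta$.

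Suppose that a stage starts from an $\tilde s$-sparse point with error at most $\gamma\delta$. By Theorem 4(ii), all its iterates have the same two properties. After $T$ steps the error is at most
$$(1-\alpha)^T\gamma\delta+\gamma\delta/4\le\gamma\delta/2.$$
This is the starting condition for the next stage.

If the algorithm stops at level $\delta$, Theorem 4(i) gives $\delta\le\delta^*(C_0k)$, and the error is at most $\gamma\delta\le\delta$. If it completes all stages, the error is at most $2^{-N}R$. There are at most $NT$ iterations. ∎

## E Proof of Theorem 6

We use the same prior for both lower bounds. Let $s_1=\lfloor s/2\rfloor$ and $d_1=\lfloor d/(2s_1)\rfloor$. Arrange $2s_1d_1$ coordinates into $s_1$ groups of $d_1$ pairs. Independently in each group, choose one pair uniformly and place on it a uniformly random planar vector of length $s_1^{-1/2}$. The resulting vector $\vartheta\sim\pi$ is $s$-sparse and has unit norm.

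**Lemma E.1.** Let $s\ge16b$, and let $\vartheta,\vartheta'$ be independent draws from $\pi$. For all $v\in\mathbb R^d$,
$$\mathbb Ee^{\langle v,\vartheta\rangle}\le e^{C\|v\|^2/k_0},\qquad\mathbb P(\|\vartheta-v\|\le\tfrac12)\le e^{-ck_0},\qquad\mathbb E(1-|\langle\vartheta,\vartheta'\rangle|)^{-2b}\le C.$$

*Proof.* Fix a group, and let $a$ be $s_1^{-1/2}$ times the norm of $v$ on that group. The function $x\mapsto\cosh\sqrt x-1$ is superadditive. So the group contributes a factor of at most $1+(\cosh a-1)/d_1$ to the moment generating function.

Put $L=\log(ed_1)$. If $a\ge L/2$, this factor is at most $e^a\le e^{2a^2/L}$. If $a<L/2$, it is at most $1+a^2e^a/(2d_1)\le1+2a^2/L$, because $L\le2\sqrt{d_1}$. Since $s_1L\asymp k_0$, the first bound follows.

If $\|\vartheta-v\|\le1/2$, then $\|v\|\le3/2$ and $\langle v,\vartheta\rangle\ge1/2$. Chernoff's inequality gives the second bound.

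For the third, write $\rho=\langle\vartheta,\vartheta'\rangle=s_1^{-1}\sum_l\rho_l$. The $\rho_l$ are i.i.d. and symmetric, and each is either zero or the cosine of a uniform angle. Since $s_1\ge8b$, the AM–GM and Jensen inequalities give
$$\mathbb E(1-\rho)^{-2b}\le\big(\mathbb E(1-\rho_1)^{-2b/s_1}\big)^{s_1}\le\big(\mathbb E(1-\rho_1)^{-1/4}\big)^{8b}\le C.$$
Symmetry gives the same bound for $1+\rho$. ∎

We now prove the theorem. Let $\theta^*=r\vartheta$ with $r=c'\delta\sqrt{k_0/t}$ and $c'\le1/4$. Reveal to the estimator which sources have $\sigma_i<\delta$, and the noise levels of those sources.

Compare each source with the following reference law, which does not depend on $\theta^*$. The design and noise level keep their distributions. If $\sigma\ge\delta$, the response is $\sigma\epsilon$. If $\sigma<\delta$, it is $N(0,(\sigma^2+r^2)I_b)$.

On $\{\sigma\ge\delta\}$, the inequality $\log x\le x-1$ bounds the contribution to the Kullback–Leibler divergence by the integral in Lemma A.2, at $x=X\theta^*\sim N(0,r^2I_b)$. Since $6r^2/\delta^2\le3/8$, its expectation is at most $Cr^2J(\delta)/(n\delta^2)$. Given $\sigma<\delta$, the expected divergence equals $\frac b2\log(1+r^2/\sigma^2)$.

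The mutual information between $\vartheta$ and all the data is thus at most
$$\mathsf I=C\frac{r^2}{\delta^2}J(\delta)+\frac{bn}2\int_{[0,\delta)}\log(1+r^2/\sigma^2)\,dG .$$
By choosing $c'$ and the constant in (3) small, we make $\mathsf I$ an arbitrarily small multiple of $k_0$.

We use Fano's inequality in its small-ball form (see Duchi and Wainwright, 2013). If every ball of a given radius has prior mass at most $\beta$, then an estimator lands within that radius with probability at most $(\mathsf I+\log2)/\log(1/\beta)$. By Lemma E.1, for $s_0$ large,
$$\mathbb P(\|\hat\theta-\theta^*\|\le r/2)\le\frac{\mathsf I+\log2}{ck_0}\le\frac14 .$$
This holds on average over the prior, and hence for some $\theta^*$. ∎

## F Proof of Theorem 7

Let $\theta^*=r\vartheta$, where $\vartheta\sim\pi$ and $r^2=17\delta^2/16$. Put $\rho_0=1/17$. Let $P_\vartheta$ be the law of one source. Under the null law $P_0$, the response is independent of the Gaussian design and has density $p_r$, in the notation of Lemma 3.

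Set $\ell=\log(16Q)$. For a set $E$ with $\pi(E)\ge e^{-\ell}$, let $P_E$ be the average of $P_\vartheta$ under $\pi(\cdot\mid E)$. We first show that
$$\chi^2(P_E\,\|\,P_0)\le\frac{C\ell J(\delta)}{nk_0}+Ce^{2\ell-ck_0}.\tag{11}$$
We may assume that $\sigma$ is bounded away from zero. Indeed, we can replace $\sigma$ by $\max\{\sigma,\varepsilon\}$, use (P3), and let $\varepsilon\to0$, because $\chi^2$ is jointly lower semicontinuous under weak convergence.

**Step 1: the correlation kernel.** Let $p_0$ be the noise density, which is now bounded. The likelihood ratio is $L_\vartheta=p_0(y-rX\vartheta)/p_r(y)$. As in Damian et al. (2024), we expand it in the orthonormal Hermite polynomials $H_\nu$ of $X\vartheta\in\mathbb R^b$.

The coefficient of $H_\nu$ is $\mathbb E_{P_\vartheta}[H_\nu(X\vartheta)\mid y]$. It does not depend on $\vartheta$, and its second moment is at most $1$. Consequently, for $\rho=\langle\vartheta,\vartheta'\rangle\in(-1,1)$,
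$$\mathbb E_{P_0}[L_\vartheta L_{\vartheta'}]=\Gamma(\rho):=1+\sum_{l\ge1}\beta_l\rho^l,\qquad\beta_l\ge0,\qquad\Gamma(|\rho|)\le(1-|\rho|)^{-b}.$$

**Step 2: the value at $\rho_0$.** Write two $\rho_0$-correlated standard Gaussian vectors as $\sqrt{\rho_0}\,w+\sqrt{1-\rho_0}\,\xi$ and $\sqrt{\rho_0}\,w+\sqrt{1-\rho_0}\,\xi'$, with $w,\xi,\xi'$ independent. Note that $r\sqrt{1-\rho_0}=\delta$ and $r\sqrt{\rho_0}=\delta/4$. Averaging over $\xi$ and $\xi'$ gives
$$\Gamma(\rho_0)-1=\int\frac{\operatorname{Var}_w[p_\delta(y-\delta w/4)]}{p_r(y)}\,dy\le C\,\mathbb E_w\int\frac{(p_\delta(y-\delta w/4)-p_\delta(y))^2}{p_\delta(y)}\,dy.$$
Here we used $p_r\ge(\delta/r)^bp_\delta$.

Apply Lemma A.2 to the law of $\sqrt{\sigma^2+\delta^2}$, and use (P3). This gives $\Gamma(\rho_0)-1\le CJ(\delta)/n$. Since all $\beta_l$ are nonnegative, we get $\beta_1\le CJ(\delta)/n$ and
$$\Gamma(\rho)-1\le\beta_1\rho+\frac{CJ(\delta)}n\rho^2+\mathbf 1\{|\rho|>\rho_0\}(1-|\rho|)^{-b}.\tag{12}$$

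**Step 3: averaging over $E$.** We have $\chi^2(P_E\|P_0)=\mathbb E[\Gamma(\rho)\mid\vartheta,\vartheta'\in E]-1$. Lemma E.1 shows that $\vartheta$ and $\rho$ are sub-Gaussian with variance proxy $C/k_0$. In particular, $\mathbb Ee^{ck_0\rho^2}\le2$.

Conditioning on $E$ multiplies the prior density by at most $e^\ell$. Jensen's inequality therefore gives
$$\mathbb E[\rho\mid\vartheta,\vartheta'\in E]=\|\mathbb E[\vartheta\mid E]\|^2\le\frac{C\ell}{k_0},\qquad\mathbb E[\rho^2\mid\vartheta,\vartheta'\in E]\le\frac{C\ell}{k_0}.$$
By Cauchy–Schwarz and Lemma E.1, the last term of (12) has conditional mean at most $Ce^{2\ell}\,\mathbb P(|\rho|>\rho_0)^{1/2}\le Ce^{2\ell-ck_0}$. This proves (11). Under the hypotheses of the theorem, its right side is at most $1/(2n')$.

**Step 4: the oracle.** Fix a query $f$, with means $\mu_0$ under $P_0$ and $\mu_\vartheta$ under $P_\vartheta$. Suppose that $\mu_0$ is an invalid answer for $\vartheta$, and put $\Delta=|\mu_\vartheta-\mu_0|$. Then
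$$\mu_0(1-\mu_0)\le\mu_\vartheta(1-\mu_\vartheta)+\Delta<2n'\Delta^2.$$
Let $E$ be the set of such $\vartheta$ with $\mu_\vartheta>\mu_0$. If $\pi(E)\ge e^{-\ell}$, then Cauchy–Schwarz and (11) give
$$\frac{\mu_0(1-\mu_0)}{2n'}<(\mathbb E_{P_E}f-\mu_0)^2\le\operatorname{Var}_{P_0}(f)\,\chi^2(P_E\|P_0)\le\frac{\mu_0(1-\mu_0)}{2n'},$$
which is impossible. The case $\mu_\vartheta<\mu_0$ is identical. So $\mu_0$ is valid outside a set of prior mass $2e^{-\ell}$.

Let the oracle answer $\mu_0$ whenever this is valid, and $\mu_\vartheta$ otherwise. Fix the algorithm's internal randomness, and consider the run in which every query receives its null mean. The actual run coincides with it outside a set of prior mass $2Qe^{-\ell}=1/8$. The output of the null run is a fixed vector. By Lemma E.1, it lies within $r/2$ of $\theta^*$ with prior probability at most $e^{-ck_0}\le1/8$. Averaging over the internal randomness and using $r\ge\delta$ completes the proof. ∎

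## G Proofs for Section 6

Let $S(\delta)=n\int q_\delta\,dG$, and write $q=q_\delta(\sigma)$. Then $q_{2^j\delta}=4^jq/(1+(4^j-1)q)\asymp\min\{1,4^jq\}$. Summing geometric series gives
$$\sum_j4^{-j}q_{2^j\delta}^{\,a}\asymp q\quad\text{for fixed }a>1,\qquad\sum_j4^{-j}q_{2^j\delta}\le Cq\log(e/q).\tag{13}$$
By (P1), (P2) and (13), for every $b$,
$$J(\delta)\le CS(\delta),\qquad J(\delta)\le C\delta^2\sum_{l\in\mathbb Z}4^{-l}W(2^l).\tag{14}$$

### G.1 Proof of Corollary 8

**Upper bound.** We first show that $F(h)\le C\sqrt{nJ(h)}$ for $b=1$ and every $h>0$. Put $f_j=2^{-j}F(2^jh)$. The formula $q_{2h}=4q_h/(1+3q_h)$ gives
$$0\le q_h^{1/2}-\tfrac12q_{2h}^{1/2}\le\tfrac32q_h^{3/2}.$$
Hence $0\le f_j-f_{j+1}\le\frac32\,2^{-j}A(2^jh)$, and
$$\sqrt{f_j}-\sqrt{f_{j+1}}\le\tfrac32\,2^{-j/2}\sqrt{W(2^jh)}\le\tfrac32\,2^{j/2}\sqrt{J(h)}.$$
Summing over $j<L$ yields $\sqrt{F(h)}\le4\cdot2^{L/2}\sqrt{J(h)}+2^{-L/2}\sqrt n$. Since $J(h)\le4n/3$, we can choose $L\ge0$ with $2^L\asymp\sqrt{n/J(h)}$. This proves the claim.

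For $h\ge1$, it follows that
$$m^2/8\le A(h)^2\le J(h)F(h)\le Cn^{1/2}J(h)^{3/2},$$
so $J(h)\ge cm^{4/3}n^{-1/3}$.

Now suppose that $J(\delta)\le C_0k$. Let $h$ be the smallest number of the form $2^j\delta$, $j\ge0$, that is at least $1$. Since $J(\delta)\ge(\delta/h)^2J(h)$,
$$(\delta/h)^2\le Ckn^{1/3}m^{-4/3}.$$
The condition on $m$ makes the right side less than $1$. Hence $j\ge1$ and $h<2$, which gives the stated bound.

If the other noise levels exceed $n$, then $F(h)\le m+2$ at this $h$. So $J(h)\ge cm$ and $\delta^2\le Ck/m$, as claimed after the corollary.

**Lower bound.** Put $\delta=(nk_0^3/m^4)^{1/6}\le1$. If $m>n/4$, let all noise levels equal $1$. Then (14) gives $J(\delta)\le Cn\delta^2\le Ck_0$.

Otherwise, let $G$ put mass $2m/n$ at $1$ and the rest at $L=(n/m)^{2/3}$. Then
$$A(h)\le2m\min\{1,h\}^3+n\min\{1,h/L\}^3,\qquad F(h)\ge cn\min\{1,h/L\}.$$
By (14), $J(\delta)\le C\delta^2(m^2L/n+n/L^2)\le Ck_0$.

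In both cases no noise level is below $\delta$, so Theorem 6 gives error at least $c\delta$ with probability at least $3/4$. In the second case, fewer than $m$ noise levels equal $1$ with probability at most $e^{-m/4}\le1/4$. Conditioning on the noise levels gives the claim.

**The threshold example.** For the profile with mass $m/n\le1/2$ at $0$ and the rest at $1$, we have $A(h)\le m+n\min\{1,h\}^3$ and $F(h)\ge cn\min\{1,h\}$. Thus, for $\delta\le1$,
$$J(\delta)\le C\big(m^2/(n\delta)+n\delta^2\big).$$
At $\delta=\sqrt{k_0/n}$, this is at most $Ck_0$ when $m\le k_0^{3/4}n^{1/4}$. ∎

### G.2 Proof of Corollary 9

**Upper bound.** By Cauchy–Schwarz,
$$J(\delta)\ge\frac{\big(\sum_j4^{-j}A(2^j\delta)\big)^2}{\sum_j4^{-j}F(2^j\delta)}.$$
By (13), the numerator is of order $S(\delta)^2$. For $b\ge3$, the denominator is of order $S(\delta)$. For $b=2$, it is at most $CS(\delta)\log(en/S(\delta))$, by (13) and Jensen's inequality. Therefore $J(\delta)\le C_0k$ implies $S(\delta)\le k_b/2$.

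Each source with $\sigma_i\le\delta$ contributes at least $1/2$ to $S(\delta)$, so $\sigma_i>\delta$ for all $i>k_b$. Each of these remaining sources contributes at least $\delta^2/(2\sigma_i^2)$. Hence $\delta^2\sum_{i>k_b}\sigma_i^{-2}\le k_b$.

**Lower bound for $b=2$.** Let $L=\lfloor\log_4(n/k_0)\rfloor$. Give $\sigma=2^j$ mass proportional to $4^j(L-j)$, for $0\le j<L$. The normalizing constant is of order $4^L$, so $V:=n\int\sigma^{-2}dG\asymp nL^24^{-L}$.

For $0\le l<L$, direct summation gives
$$A(2^l)\le Cn4^{l-L}(L-l),\qquad F(2^l)\ge cn4^{l-L}(L-l)^2.$$
Thus $4^{-l}W(2^l)\le Cn4^{-L}$ in this range. For $l<0$, the same computation gives the bound $Cn4^{-L}16^l$. For $l\ge L$, (P1) gives the bound $n4^{-l}$.

By (14), $J(\delta)\le C\delta^2V/L$. Take $\delta^2=k_0L/V$, so that $J(\delta)\le Ck_0$. We have $\delta^2\le C/L\le1$ when $n/k_0$ is large, so no noise level lies below $\delta$. Theorem 6 completes the proof. ∎
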